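# The Optimal Trade-off Between Centers and Radius for Streaming k-Center With Outliers in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Euclidean $k$-center with $z$ outliers in a one-pass stream of $d$-dimensional points, where $k$, $z$ and $d$ are all unbounded. An algorithm may output $\lfloor\beta k\rfloor$ congruent balls, and its radius is compared with the optimum for $k$ balls. For every fixed non-integer $\beta>1$, we determine the infimum of the approximation factors achievable in $\mathrm{poly}(d,k,z)$ space. It equals $\alpha_{\lfloor\beta\rfloor}$, where $\alpha_m$ is the radius needed to cover one explicit subset of Hilbert space with $m$ balls. We have $\alpha_1=2/\sqrt e\approx1.2131$ and $\alpha_m=1+(2/\pi^2+o(1))/m$. In particular, $(1+\varepsilon)k$ balls suffice to come within $\varepsilon$ of the optimal factor for a single ball without outliers, while $2k-1$ balls cannot beat that factor in space subexponential in $d$. When $k$ is fixed, no extra ball is needed. The algorithm is deterministic and uses $d(z+1)(2k)^C$ space, where $C$ depends on $\beta$ and the accuracy. Its query time is exponential in $k$.

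## 1 Introduction

In the $k$-center problem with $z$ outliers, we are given a set $P$ of points in $\mathbb R^d$, and we seek $k$ congruent balls of the smallest radius that leave at most $z$ points uncovered. Outliers must be allowed because a few noisy points can otherwise dictate the radius. We study the problem in the *data stream* model, in which the points are read once and the memory may not grow with their number. In high dimensions we also cannot afford memory exponential in $d$. The basic question is how well one can cluster in $\mathrm{poly}(d,k,z)$ space.

The answer is known for one ball and no outliers. Zarrabi-Zadeh and Chan [16] obtained the factor $3/2$. Agarwal and Sharathkumar [2] obtained $1.37$ and proved a lower bound of $1.207$, and Chan and Pathak [5] improved the upper bound to $1.22$. Recently, Giliberti, Hajiaghayi and Monemizadeh [9] showed that the threshold is $2/\sqrt e$.

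Much less is known with more balls or with outliers. Without outliers, McCutchen and Khuller [15] and Guha [10] achieve $2+\varepsilon$ for all $k$, and Kim and Ahn [14] achieve $1.8+\varepsilon$ for fixed $k$. With outliers, Zarrabi-Zadeh and Mukhopadhyay [17], combined with [5], achieve $1.73$ for $k=1$, and Hatami and Zarrabi-Zadeh [11] achieve $1.8+\varepsilon$ for $k=2$. For general $k$, the algorithm of [15] has factor $4+\varepsilon$, or $3+\varepsilon$ given an oracle for finding centers. Coresets give better factors [4, 8], but their size is exponential in the dimension. Hatami and Zarrabi-Zadeh asked whether their approach extends to general $k$, and whether the factors for $k=1,2$ can be improved.

**Our result** We determine the optimal factor as a function of the number of balls that the algorithm may use. Let $w_t\in L^2[0,1]$ be the indicator function of $[0,t]$. Define the *horn*

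$$W=\bigcup_{0\le t\le1}B(w_t,\sqrt t\,),$$

and let $\alpha_m$ be the infimum of the radii for which $m$ congruent balls cover $W$. For every fixed integer $m\ge1$ and fixed $\varepsilon>0$, we prove the following.

- With $\lfloor(m+\varepsilon)k\rfloor$ balls, the factor $\alpha_m+\varepsilon$ is achievable in $d(z+1)(2k)^{O(1)}$ space (Theorem 11).
- With $(m+1)k-1$ balls, the factor $\alpha_m-\varepsilon$ requires $2^{\Omega(d)}$ bits, once $d$ exceeds a suitable multiple of $\log(2k)$. This holds for every $k$ and $z$, even with randomization (Theorem 12).
- $\alpha_1=2/\sqrt e$, and $\alpha_m=1+(2/\pi^2+o(1))/m$ (Theorem 4).

The optimal factor for $\beta k$ balls is thus a step function of $\beta$ that can change only at integers. To reach a factor $1+\delta$ in polynomial space, $(2/\pi^2+o(1))k/\delta$ balls are necessary and sufficient as $\delta\to0$. For fixed $k$, taking $\varepsilon<1/k$ gives the optimal factor with exactly $k$ balls. See Table 1.

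| Problem (with outliers) | Balls used | Earlier factor | Factor here |
|---|---|---|---|
| 1-center | $1$ | $1.73$ [5, 17] | $2/\sqrt e+\varepsilon$, tight |
| 2-center | $2$ | $1.8+\varepsilon$ [11] | $2/\sqrt e+\varepsilon$, tight |
| $k$-center | $k$ | $4+\varepsilon$ ($3+\varepsilon$ with oracle) [15] | $\sqrt2+\varepsilon$ |
| $k$-center | $\lfloor\beta k\rfloor$, $1<\beta<2$ | | $2/\sqrt e+\varepsilon$, tight |
| $k$-center | $\lfloor\beta k\rfloor$, $m<\beta<m+1$ | | $\alpha_m+\varepsilon$, tight |

Table 1: One-pass approximation factors in polynomial space, for fixed $\beta$ and $\varepsilon$.

These results concern memory, and the algorithm is not practical. The exponent of $k$ is doubly exponential in $\mathrm{poly}(m/\varepsilon)$. A query solves an offline instance in time exponential in $k$, whereas the $(4+\varepsilon)$-approximation of [15] runs in polynomial time. We do not determine the threshold when $\beta$ is an integer and $k$ is unbounded.

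The algorithms of [11, 14] branch over the ways in which points can be assigned to balls, and the number of branches grows exponentially with $k$. We instead keep one hierarchy of reference sets for all clusters. A point is dropped only when many stored points resemble it and have nearly orthogonal residuals. Such a group reveals the vicinity of a center, much as a centerpoint does in [11]. At each level of the hierarchy, the points charged to one center lie close to a copy of the horn. The main difficulty is that different points are charged at different levels. We show that almost all clusters can be moved to a single level, and we spend the extra balls on the others.

Several ingredients have earlier sources. Finite chains of balls with orthogonal steps, and the covering of such a chain by *one* ball, are due to [9]. Our lower bound extends the staged hybrid argument of [9], which builds on [2]. We handle outliers by peeling, as in [1], and an unknown radius by parallel guesses, as in [10, 15]. Our choice of levels combines the energy-increment argument of regularity lemmas with shifting [12].

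## 2 Preliminaries

We write $B(c,r)$ for the closed ball with center $c$ and radius $r$, and $\mathcal H$ for $L^2[0,1]$. The curve $(w_t)$ is the Wiener spiral, and it satisfies $\langle w_s,w_t\rangle=\min\{s,t\}$. Note that $W\subseteq B(0,2)$.

Streams are multisets. Let $r^*$ be the optimal radius for $k$ balls, centered anywhere in $\mathbb R^d$, and $z$ outliers. An *$\alpha$-approximation with $b$ balls* is a list of at most $b$ centers and a radius of at most $\alpha r^*$, such that the resulting balls miss at most $z$ points. In upper bounds, each number takes one word, and arithmetic and rounding take constant time. The lower bound counts bits. The two are comparable, since the state of our algorithm is determined by stored input points, counters and a few estimates of scale.

**Observation 1.** *If $\alpha<\alpha_m$, then some finite subset of $W$ cannot be covered by $m$ balls of radius $\alpha$.*

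*Proof.* We may restrict the $m$-tuple of centers to the weakly compact set $B(0,2+\alpha)^m$. The tuples that cover a given point form a weakly closed set. If every finite subset could be covered, compactness would give a tuple covering $W$. □

## 3 Covering the Horn

We begin with the numbers $\alpha_m$. The first lemma is a continuous form of the enclosure theorem of [9].

**Lemma 1.** $\alpha_1=2/\sqrt e$.

*Proof.* Let $\alpha=2/\sqrt e$ and $f(s)=\min\{1,\alpha/(2\sqrt s)\}$. The function $t\mapsto\|f-w_t\|^2$ has derivative $1-2f(t)$, and its value at $t=1/e$ is $1/e$. It therefore equals $2/e-t$ for $t\le1/e$, and $(\alpha-\sqrt t)^2$ for $t\ge1/e$. In both cases $\|f-w_t\|+\sqrt t\le\alpha$, so $W\subseteq B(f,\alpha)$.

Conversely, $f=\int w_t\,d\nu(t)$, where $\nu$ is the probability measure on $[1/e,1]$ with $\nu([s,1])=f(s)$. The mean minimizes the average squared distance. Hence, for every $x$, there is a $t$ with $\|x-w_t\|\ge\alpha-\sqrt t$, and $B(w_t,\sqrt t)$ has a point at distance at least $\alpha$ from $x$. □

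The next proof uses the classical eigenvalue bound for the widths of a curve [13].

**Lemma 2.** $\alpha_m^2\ge1+(4/\pi^2-o(1))/m$.

*Proof.* Suppose that $m$ balls of radius $\alpha$ cover $W$, and write $A=\alpha^2=1+\eta$. We may assume $0<\eta<1/2$. Let $F$ be the affine hull of the centers. Moving from $w_t$ by $\sqrt t$, orthogonally away from $F$, gives a point of $W$. Thus, for $t>0$,

$$\operatorname{dist}(w_t,F)\le\alpha-\sqrt t\le\frac{A-t}{2\sqrt t}.$$

Put $x=(1-t)/(A-t)\in[0,1/A]$ and $g_x=\sqrt\eta\,(w_1-w_t)/(A-t)$. The linear span $E$ of $F-w_1$ has dimension at most $m$, and $\operatorname{dist}(g_x,E)^2\le\eta/(4t)$. Since $1-x=\eta/(A-t)$, we have $\langle g_x,g_y\rangle=\min\{x,y\}-xy$.

The vectors $w_x-xw_1$ have the same inner products. Projecting $E$ onto the closed span of the $g_x$ and applying an isometry, we obtain a subspace $E'$ of dimension at most $m$ with $\operatorname{dist}(w_x-xw_1,E')^2\le\eta/(4t)$.

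The kernel $\min\{x,y\}-xy$ on $[0,1]$ has eigenvalues $1/(\pi i)^2$ for $i\ge1$. Therefore

$$\int_0^1\operatorname{dist}(w_x-xw_1,E')^2\,dx\ge\sum_{i>m}\frac1{\pi^2i^2}\ge\frac1{\pi^2(m+1)}.$$

For $x\le1-\eta^{2/3}$ we have $x\le1/A$ and $t\ge1-\eta^{1/3}$. For larger $x$, the integrand is at most $\|w_x-xw_1\|^2\le1-x$. It follows that

$$\frac{\eta}{4(1-\eta^{1/3})}+\frac{\eta^{4/3}}2\ge\frac1{\pi^2(m+1)},$$

which proves the lemma. □

**Lemma 3.** *As $\eta\to0$, the horn can be covered by $(4/\pi^2+o(1))/\eta$ balls of radius $\sqrt{1+\eta}$.*

*Proof.* Let $A=1+\eta$. Balls of radius $\sqrt A$ with centers $x_j$ cover $B(w_t,\sqrt t)$ whenever some convex combination $\bar x=\sum_j\mu_jx_j$ satisfies

$$2\|w_t-\bar x\|+\sum_j\mu_j\|w_t-x_j\|^2\le A-t.\tag{1}$$

Indeed, (1) gives $\sum_j\mu_j\|w_t+u-x_j\|^2\le A$ for all $\|u\|\le\sqrt t$.

Let $g=\lceil\ln(1/\eta)\rceil$ and $\kappa=g^{-7}$. Cover $[0,1]$ by the $O(g^8)$ intervals

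$$I=\{t:\delta\le A-t\le(1+\kappa)\delta\},\qquad\delta=\eta,\ \eta(1+\kappa),\ \eta(1+\kappa)^2,\dots$$

We choose centers for each interval separately. We work in $L^2(\mathbb R)$, with $w_t=-\mathbf 1_{[t,0]}$ for $t<0$, and project the centers onto $\mathcal H$ at the end.

Let $[t_0,t_0+\Lambda]$ be concentric with $I$, where $\Lambda=(1+2/g)\kappa\delta$. For $t=t_0+x\Lambda\in I$ we have $\sin(\pi x)=\Omega(1/g)$. In the orthonormal cosine basis $\phi_0,\phi_1,\dots$ of the larger interval, $w_t-w_{t_0}$ has coefficients

$$\xi_0=x\sqrt\Lambda,\qquad\xi_i=\sqrt{2\Lambda}\,\frac{\sin(\pi ix)}{\pi i}\quad(i\ge1).$$

Sums of $\cos(2\pi ix)$ over consecutive integers $i$ are bounded by $1/\sin(\pi x)$. Summation by parts therefore gives

$$\sum_{i\ge n}\xi_i^2=\frac\Lambda{\pi^2}\sum_{i\ge n}\frac{1-\cos(2\pi ix)}{i^2}\le\frac\Lambda{\pi^2n}\bigl(1+O(g/n)\bigr).$$

Let $n$ be the least multiple of $g$ that is at least $\max\{g^3,\,(1+3/g)\,4\Lambda/(\pi\delta)^2\}$, and let $\bar x=w_{t_0}+\sum_{i<n}\xi_i\phi_i$. For small $\eta$ we get $2\|w_t-\bar x\|\le(1-1/g)\delta$. Also, $\sum_{i<n}|\xi_i|\le C_1g\sqrt\Lambda$ for an absolute constant $C_1$, because $\ln n=O(g)$.

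Split the indices $i<n$ into blocks of size $g$, and put $\rho=(2g+1)C_1g\sqrt\Lambda$. We use the following centers, which do not depend on $t$, with the following weights.

- For each block $S$, the center $w_{t_0}-\rho\sum_{i\in S}\phi_i$ has weight $\mu_S=\max_{i\in S}|\xi_i|/\rho$.
- For each $i\in S$, the center $w_{t_0}+\rho\phi_i$ has weight $\mu_S+\xi_i/\rho$.
- The center $w_{t_0}$ has the remaining weight.

The weights of the first two kinds are nonnegative, and their sum is at most $(2g+1)\sum_S\mu_S\le1$. The weighted mean is $\bar x$. Every center has squared distance $O(g^5\Lambda)\le\delta/g$ from $w_t$. Hence (1) holds.

The interval $I$ uses $(1+1/g)n+1\le(1+O(1/g))\,4\kappa/(\pi^2\delta)+O(g^3)$ centers. The sum of $\kappa/\delta$ over all intervals is at most $(1+\kappa)/\eta$, and the claim follows. □

Lemmas 1–3 give the following.

**Theorem 4.** *We have $\alpha_1=2/\sqrt e$, and $\alpha_m=1+(2/\pi^2+o(1))/m$ as $m\to\infty$.*

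## 4 The k-Center Problem With Outliers

The core of the algorithm is a *filter*, which either accepts and stores a point or rejects it. In Sections 4.1 and 4.2 there are no outliers, and the radius is at most $1$. Section 4.3 removes both assumptions.

### 4.1 The Filter

Let $\gamma\le1/400$ be the reciprocal of an integer. We will take $\gamma=\Theta(\varepsilon^4)$. Set

$$D=4/\gamma^2,\quad M=(D+1)(D+2),\quad J=\lceil mM(D+1)/\varepsilon\rceil,\quad L=M^{J+1},\quad T=k/\gamma.$$

Only $T$ depends on $k$.

**The Algorithm** The accepted points are kept in sets $Q_0,\dots,Q_L$, initially empty, together with their order of arrival. They define the finite *reference sets*

$$K_0=Q_0,\qquad K_{\ell+1}=Q_{\ell+1}\cup\{a+\gamma(b-b'):a,b,b'\in K_\ell\}.$$

These sets grow both with the level $\ell$ and with time. The *height* of a point $x$ at level $\ell$ is

$$h_\ell(x)=\lfloor\operatorname{dist}(x,K_\ell)^2/\gamma^2\rfloor.$$

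It is nonincreasing in $\ell$, and it is at most $D$ if $\operatorname{dist}(x,K_\ell)\le2$. The set $Q_{\ell+1}$ is divided into *buckets*, indexed by triples $(\ell,c,h)$ with $c\in K_\ell$ and $0\le h\le D$.

**Algorithm 1** OFFER($p$)

```
1: if |Q_0| > k then reject p and stop
2: if Q_0 is empty or dist(p, Q_0) > 2 then
3:     add p to Q_0, accept p and stop
4: for ℓ ← 0, ..., L − 2 do
5:     if h_ℓ(p) = h_{ℓ+2}(p) then
6:         c ← a point of K_ℓ nearest to p
7:         if bucket (ℓ, c, h_ℓ(p)) has fewer than T points then
8:             add p to this bucket of Q_{ℓ+1}, accept p and stop
9: reject p
```

**Lemma 5.** *At all times, $|K_\ell|\le N^{4^\ell}$, where $N=2T(D+1)$.*

*Proof.* We have $|K_0|\le k+1\le N$ and $|K_{\ell+1}|\le|K_\ell|^3+T(D+1)|K_\ell|$. The claim follows by induction. □

At a given time, we call $a$ an *$\ell$-anchor* of $x$ if $a\in K_\ell$ and

$$\|x-a\|^2<\operatorname{dist}(x,K_{\ell+1})^2+\gamma^2.$$

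The following is immediate from the definition of height.

**Observation 2.** *If $h_\ell(x)=h_{\ell'}(x)$, then any point of $K_\ell$ nearest to $x$ is a $\lambda$-anchor of $x$ for all $\ell\le\lambda<\ell'$.*

An anchor behaves like an orthogonal projection.

**Lemma 6.** *If $a$ is an $\ell$-anchor of $x$ and $b,b'\in K_\ell$, then $|\langle x-a,b-b'\rangle|\le\frac\gamma2(1+\|b-b'\|^2)$.*

*Proof.* Both points $a\pm\gamma(b-b')$ belong to $K_{\ell+1}$, so $\|x-a\mp\gamma(b-b')\|^2>\|x-a\|^2-\gamma^2$. Expand the left side. □

### 4.2 Covering the Rejected Points

Throughout this subsection, $\mathcal O$ is a set of at most $k$ centers whose balls of radius $r\le1$ cover all accepted points. The points of $Q_0$ are more than $2$ apart, so $|Q_0|\le k$. Thus line 1 has never rejected a point.

We first show that a full bucket locates a center.

**Lemma 7.** *Suppose that $p$ finds the bucket $(\ell,c,h_\ell(p))$ full in line 7. Then some $o\in\mathcal O$ satisfies*

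$$\|p-c\|^2+\|c-o\|^2\le r^2+16\sqrt\gamma\le1.8.$$

*Proof.* Some ball $B(o,r)$ contains $n=1/\gamma$ points of the bucket. Call them $q_1,\dots,q_n$ in order of arrival, and let $u_i=q_i-c$. Then $\|u_i\|\le2$, $\|u_i\|^2>\|p-c\|^2-\gamma^2$, and $\|c-o\|\le3$.

Let $i<j$. When $q_j$ arrived, both $q_i$ and $c$ were in $K_{\ell+1}$, and $c$ was an $(\ell+1)$-anchor of $q_j$ by Observation 2. Lemma 6 gives $|\langle u_i,u_j\rangle|\le2.5\gamma$. The mean $\bar u$ of the $u_i$ therefore satisfies $\|\bar u\|^2\le4/n+2.5\gamma=6.5\gamma$. Hence

$$r^2\ge\frac1n\sum_i\|c-o+u_i\|^2\ge\|c-o\|^2+\|p-c\|^2-\gamma^2-6\sqrt{6.5\gamma},$$

and $\gamma^2+6\sqrt{6.5\gamma}\le16\sqrt\gamma\le0.8$. □

For $o\in\mathcal O$ and $\ell<L$, the *trail* $A_\ell(o)$ consists of the points $a$ with $\|o-a\|^2\le2$ that are $\ell$-anchors of $o$ at some time. Let $\bar r^2=r^2+30\sqrt\gamma$. The *region* of $o$ at level $\ell$ is

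$$Z_\ell(o)=B(o,r)\cup\{p:\|p-a\|^2+\|a-o\|^2\le\bar r^2\text{ for some }a\in A_\ell(o)\}.$$

The next two lemmas show that a trail resembles the Wiener spiral, and that a region is essentially no harder to cover than the horn.

**Lemma 8.** *Let $a,a'\in A_\ell(o)$, $s=\|o-a\|^2$ and $s'=\|o-a'\|^2$. Then*

$$\bigl|\langle o-a,o-a'\rangle-\min\{s,s'\}\bigr|\le5\gamma,\qquad\|a-a'\|^2\le|s-s'|+10\gamma.$$

*Proof.* By symmetry, we may assume that $a\in K_\ell$ at a time when $a'$ is an $\ell$-anchor of $o$. Then $s'<s+\gamma^2$, so $s'$ is within $\gamma^2$ of $\min\{s,s'\}$. Moreover, $\langle o-a,o-a'\rangle=s'+\langle a'-a,o-a'\rangle$. Since $\|a-a'\|^2\le8$, Lemma 6 bounds the last term by $4.5\gamma$ in absolute value. This proves the first inequality, which implies the second. □

**Lemma 9.** *Each region can be covered by $m$ balls of radius $\alpha_mr+O(\gamma^{1/4})$, where the hidden constant is absolute.*

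*Proof.* Only trail points with $\|o-a\|\le\bar r$ contribute to $Z_\ell(o)$. Group them by the value of $\lfloor\|o-a\|^2/\sqrt\gamma\rfloor$, and pick one point from each group. This gives points $a_1,\dots,a_n$ with $n\le2/\sqrt\gamma+1$. Let $s_i=\|o-a_i\|^2$. By Lemma 8, every point of the region is within $O(\gamma^{1/4})$ of

$$Z'=B(o,\bar r)\cup\bigcup_iB\Bigl(a_i,\sqrt{\bar r^2-s_i}\Bigr).$$

It suffices to cover $Z'$.

Let $t_i=1-s_i/\bar r^2$ and $b_i=\bar r(w_1-w_{t_i})$. The Gram matrix $G_0$ of the $b_i$ has entries $\min\{s_i,s_j\}$. Let $G$ be the Gram matrix of the vectors $o-a_i$, and put $\zeta=5n\gamma=O(\sqrt\gamma)$. By Lemma 8, $G_0+\zeta I-G$ is positive semidefinite, so it is the Gram matrix of some vectors $v_i\in\mathbb R^n$.

Choose orthonormal vectors $e_i\in\mathcal H$ orthogonal to all the $b_j$. The families $(o-a_i,v_i)$ and $b_i+\sqrt\zeta e_i$ have the same Gram matrix. Hence there is a linear isometric embedding $\Phi:\mathbb R^{d+n}\to\mathcal H$ with $\Phi(o-a_i,v_i)=b_i+\sqrt\zeta e_i$.

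The scaled and reflected horn $W'=\bar r(w_1-W)$ contains $B(0,\bar r)$ and all the balls $B(b_i,\sqrt{\bar r^2-s_i})$. Thus, for every $p\in Z'$, there is a $v\in\{0,v_1,\dots,v_n\}$ such that $\Phi(o-p,v)$ is within $\sqrt\zeta$ of $W'$.

Cover $W'$ by balls of radius $(\alpha_m+\gamma)\bar r$ with centers $x_1,\dots,x_m$. Let $\Pi$ be the adjoint of $\Phi$ followed by projection onto $\mathbb R^d$. This map does not increase distances, and $\Pi\Phi(o-p,v)=o-p$. So the balls of radius $(\alpha_m+\gamma)\bar r+\sqrt\zeta$ around the points $o-\Pi x_j$ cover $Z'$. Finally, $\bar r\le r+O(\gamma^{1/4})$. □

There are up to $kL$ regions. The key step is to show that slightly more than $k$ of them suffice.

**Lemma 10.** *At most $k+\varepsilon k/m$ regions suffice to cover all rejected points and all the balls $B(o,r)$, $o\in\mathcal O$. They can be determined from $\mathcal O$ and the state of the filter. Moreover, every rejected point is within $\sqrt2\,\bar r$ of $\mathcal O$.*

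*Proof.* *Choosing the regions.* Write the levels $0,\dots,L-1$ in base $M$, with digit positions $0,\dots,J$. For $1\le j\le J$, a *ladder of scale $j$* is a set of $M$ levels that agree in all digits except digit $j$. Its elements, called *rungs*, are spaced $M^j$ apart. The ladders of each scale partition the levels, so there are $JL/M$ ladders in total.

For $o\in\mathcal O$, a level $\lambda$ and $\theta\in\{0,\dots,D\}$, define the *reach* $\sigma(o,\lambda,\theta)$ as the largest $s\le L-\lambda$ such that

$$h_\lambda(o)=h_{\lambda+s}(o)=\theta\quad\text{at some time}.$$

The reach is $0$ if there is no such $s$. Call $(o,\lambda)$ *critical at scale $j$* if $M^j\le\sigma(o,\lambda,\theta)<M^{j+1}$ for some $\theta$.

A pair is critical at no more than $D+1$ scales. By averaging, there is a ladder, say of scale $j$, whose rungs occur in at most

$$\frac{kL(D+1)}{JL/M}\le\frac{\varepsilon k}m$$

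pairs that are critical at scale $j$. Fix this ladder, and let $\ell^*$ be its top rung. We choose $Z_{\ell^*}(o)$ for every $o\in\mathcal O$, and $Z_\lambda(o)$ for each of these critical pairs. The chosen regions contain the balls $B(o,r)$.

*Placing a rejected point in a region.* Let $p$ be a rejected point, and consider the state of the filter at its arrival. The heights of $p$ on the $M$ rungs are nonincreasing and lie in $\{0,\dots,D\}$. So they are equal on some $D+2$ consecutive rungs. Let $\ell$ be the lowest of these. Then $h_\ell(p)=h_{\ell+2}(p)$, and $p$ found a bucket $(\ell,c,h_\ell(p))$ full. Let $o$ be given by Lemma 7. We have $\|p-o\|\le\|p-c\|+\|c-o\|\le\sqrt2\,\bar r$, which is the last assertion of the lemma.

Since $c\in K_\ell$ and $\|c-o\|^2\le1.8$, the heights of $o$ on the same $D+2$ rungs also lie in $\{0,\dots,D\}$. Hence $o$ has the same height $\theta$ on two consecutive ones, $\lambda$ and $\lambda+M^j$. Let $a$ be a point of $K_\lambda$ nearest to $o$. By Observation 2, $a$ is a $\lambda$-anchor of $o$, and $c$ is a $\lambda$-anchor of $p$. Also $\|o-a\|^2\le1.8$, so $a\in A_\lambda(o)$ and $\|c-a\|^2\le8$. Applying Lemma 6 twice, we get

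$$\begin{aligned}\|p-a\|^2+\|a-o\|^2&=\|p-c\|^2+\|c-o\|^2+2\langle p-c,c-a\rangle+2\langle o-a,c-a\rangle\\&\le r^2+16\sqrt\gamma+18\gamma\ \le\ r^2+17\sqrt\gamma.\end{aligned}\tag{2}$$

Thus $p\in Z_\lambda(o)$. If $(o,\lambda)$ is critical at scale $j$, this region was chosen.

*Moving to the top rung.* Suppose that $(o,\lambda)$ is not critical at scale $j$. We have just seen that $\sigma(o,\lambda,\theta)\ge M^j$, so in fact $\sigma(o,\lambda,\theta)\ge M^{j+1}$. At some time, which may be before or after the arrival of $p$, we therefore have

$$h_\lambda(o)=h_{\lambda+M^{j+1}}(o)=\theta.$$

Let $a'$ be a point of $K_\lambda$ nearest to $o$ at that time. The numbers $\|o-a\|^2$ and $\|o-a'\|^2$ differ by less than $\gamma^2$, as both correspond to height $\theta$. Since $\lambda\le\ell^*<\lambda+M^{j+1}$, Observation 2 shows that $a'$ lies in both $A_\lambda(o)$ and $A_{\ell^*}(o)$.

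Lemma 8, applied at level $\lambda$, gives $\|a-a'\|^2\le11\gamma$. By (2), $\|p-a\|^2\le2$, and so

$$\|p-a'\|^2+\|a'-o\|^2\le r^2+17\sqrt\gamma+2\sqrt{22\gamma}+11\gamma+\gamma^2\le\bar r^2.$$

Hence $p\in Z_{\ell^*}(o)$. □

### 4.3 Outliers and the Unknown Radius

A *pipeline with unit $U$* consists of $z+1$ filters, all of which measure distances in multiples of $U$. An arriving point is offered to the filters in turn until one accepts it. If all of them reject it, the point is dropped.

**Maintaining an Estimate** We run the doubling algorithm [6] with $k+z$ centers and with counters, as in [4]. In $O(d(k+z))$ space, it divides the stream into at most $k+z$ groups, and it keeps a representative and a count for each group. It also keeps an upper bound $\varphi$ on the distance from any point to its representative, and $\varphi$ is at most a constant times the optimal $(k+z)$-center radius. In particular, $\varphi=O(r^*)$.

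We cap the counts at $z+1$, and call the resulting multiset of representatives the *sketch*. A representative with count $z+1$ cannot be left uncovered, so capping does not change the feasible solutions.

After each arrival, we run the constant-factor algorithm of [7] on the sketch and add $\varphi$ to its radius. Let $R$ be the largest value obtained so far. Since $r^*$ never decreases, we have $\max\{r^*,\varphi\}\le R=O(r^*)$.

For each $U=2^i$, $i\in\mathbb Z$, we keep a pipeline with unit $U$ while $\gamma U\le R\le U$. At any time there are $O(\log(1/\gamma))$ such pipelines. When the arrival of a point starts a pipeline, we feed it the sketch from *before* that arrival, then the new point, and then the rest of the stream. Before that arrival we had $\varphi<\gamma U$. So the pipeline sees a stream $P'$ obtained from $P$ by moving points by less than $\gamma U$ and capping some multiplicities.

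**Answering Queries** If $R=0$, the solution for the sketch is exact. Otherwise, take the pipeline with $U/4<R\le U/2$, and note that $U=O(r^*)$.

We first compute a $(1+\gamma)$-approximate solution, with $k$ balls and $z$ outliers, for the points stored in this pipeline. Every point set has a subset of size $O(1/\gamma)$ whose minimum enclosing ball has a $(1+\gamma)$-approximate center for the whole set [3]. It therefore suffices to try all $k$-tuples of such centers. The solution has radius

$$r\le(1+\gamma)(r^*+\gamma U)\le U.$$

Each stored point belongs to one filter, and at most $z$ stored points are uncovered. So some filter has all its accepted points covered. Every dropped point was rejected by this filter. Applying Lemmas 9 and 10 to it, we obtain at most $\lfloor(m+\varepsilon)k\rfloor$ balls of radius $\alpha_mr+O(\gamma^{1/4})U$. They cover all dropped points and all but at most $z$ stored points. Enlarging them by $\gamma U$ gives a feasible solution for $P$.

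This step is constructive. The trails and reaches can be computed by replaying the accepted points. The set $Z'$ in Lemma 9 is a union of a bounded number of balls, and it is rotationally symmetric about the flat through their centers. Covering it with $m$ balls is thus a problem in bounded dimension, which a grid search solves to within $\gamma U$.

**Theorem 11.** *Fix an integer $m\ge1$ and $\varepsilon\in(0,1)$. For all $k$, $z$ and $d$, a deterministic one-pass algorithm maintains an $(\alpha_m+\varepsilon)$-approximation with $\lfloor(m+\varepsilon)k\rfloor$ balls to $k$-center with $z$ outliers. It also maintains a $(\sqrt2+\varepsilon)$-approximation with $k$ balls. It uses $d(z+1)(2k)^{O(1)}$ space, $\mathrm{poly}(d,k,z)$ update time and $d(2k+z)^{O(k)}$ query time, where the hidden constants and exponents depend on $m$ and $\varepsilon$.*

*Proof.* The radius found above is at most $(\alpha_m+O(\gamma^{1/4}))r^*$, so a suitable $\gamma=\Theta(\varepsilon^4)$ gives the first claim. For the second, keep the $k$ centers computed for the stored points, and use the last assertion of Lemma 10. The resource bounds follow from Lemma 5, because $L$ is a constant and there are $O((z+1)\log(1/\gamma))$ filters. □

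## 5 A Matching Lower Bound

We now show that a stream whose points fit in a ball of radius about $1$ cannot be told apart from a stream containing a near-isometric copy of any given finite part of the horn.

**Theorem 12.** *Fix an integer $m\ge1$ and $1\le\alpha<\alpha_m$. There are constants $c,C>0$ such that the following holds for all $k\ge1$, $z\ge0$ and $d\ge C\log(2k)$. Any one-pass algorithm that outputs, with probability at least $2/3$, an $\alpha$-approximation with $(m+1)k-1$ balls uses at least $2^{cd}$ bits.*

*Proof.* Choose $\alpha<\alpha'<\alpha_m$. By Observation 1, some finite $X\subseteq W$ cannot be covered by $m$ balls of radius $\alpha'$. Choose $0=t_0<t_1<\dots<t_q=1$ and a partition $X=X_1\cup\dots\cup X_q$ with $X_i\subseteq B(w_{t_i},\sqrt{t_i})$.

For each $j$, take a finite-dimensional subspace of $L^2[t_{j-1},t_j]$ that contains the constants and the restrictions of all points of $X$. We may give these subspaces a common dimension $b$ and identify each with $\mathbb R^b$. We can then write $x=(x^1,\dots,x^q)$ for $x\in X$, and $w_{t_i}=(e^1,\dots,e^i,0,\dots,0)$, where $\|e^j\|^2=t_j-t_{j-1}$. Fix $\tau\in(0,1/2)$ with $\alpha\sqrt{1+\tau}<\alpha'\sqrt{1-\tau}$.

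*The streams.* A *frame* is a $d\times b$ matrix with independent uniform entries $\pm1/\sqrt d$. A *block* draws frames $Y_1,\dots,Y_q$ and proceeds in $q$ stages. Stage $i$ draws $n$ independent tuples of fresh frames $(Y'_{i+1},\dots,Y'_q)$. For each tuple and each $x\in X_i$, it emits $z+1$ copies of

$$\sum_{j\le i}Y_jx^j+\sum_{j>i}Y'_jx^j.\tag{3}$$

We call such a stage *plain*. In a *planted* stage, one tuple, at a uniformly random position, is replaced by $(Y_{i+1},\dots,Y_q)$. The stream consists of $k$ independent blocks, translated so that their origins are at least $20$ apart.

At most $2kq^2bn$ columns are drawn. Let $n=\lceil2^{c'd}\rceil$ for a small constant $c'>0$, and let $C$ be large. By Hoeffding's inequality, with probability at least $0.99$, any two independently drawn columns have inner product at most $\tau/(2qb)$ in absolute value. In this event, the Gram matrix of any $2qb$ or fewer such columns has its eigenvalues in $[1-\tau,1+\tau]$. We assume this event in the next two paragraphs.

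*All stages plain.* The squared distance from the point (3) to $\sum_jY_je^j$ is at most $1+\tau$ times

$$\sum_{j\le i}\|x^j-e^j\|^2+\sum_{j>i}\bigl(\|x^j\|^2+\|e^j\|^2\bigr)=\|x-w_{t_i}\|^2+1-t_i\le1.$$

Thus $r^*\le\sqrt{1+\tau}$, and a correct output has radius at most $\alpha\sqrt{1+\tau}$.

*All stages planted.* Each block now contains a translate of $YX$, where $Y=(Y_1\ \cdots\ Y_q)$. A correct output covers every point, since each occurs at least $z+1$ times. Suppose that its radius is at most $\alpha\sqrt{1+\tau}<2$. Each block lies within distance $3$ of its origin, so no ball meets two blocks. Some block is therefore covered by at most $m$ balls. The matrix $Y$ has a left inverse of norm at most $(1-\tau)^{-1/2}$. Applying it gives a cover of $X$ by $m$ balls of radius less than $\alpha'$, which is impossible.

The output radius thus distinguishes the two distributions with advantage at least $1/3-0.02>1/4$.

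*Indistinguishability.* Let the algorithm use $s$ bits. For $0\le h\le kq$, consider the stream whose first $h$ stages are plain and whose other stages are planted. Two consecutive streams in this sequence differ in one stage, say stage $i$ of some block.

Condition on everything emitted before this stage and on the frames $Y_1,\dots,Y_i$ of this block. All earlier stages are plain, so $V=(Y_{i+1},\dots,Y_q)$ is still uniformly random. In both streams, the points after this stage are generated in the same way from $V$ and fresh randomness. It therefore suffices to compare the two joint distributions of $V$ and the memory state $S$ at the end of the stage.

Let $V_1,\dots,V_n$ be the tuples used in the stage. In both cases they are independent and uniform, so $\sum_uI(S;V_u)\le s$. In the plain case, $V$ is independent of $S$. In the planted case, $V=V_u$ for a uniformly random $u$. By Pinsker's inequality and concavity, the two distributions of $(S,V)$ have total variation distance at most $\sqrt{s/n}$.

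Summing over the stages gives $kq\sqrt{s/n}\ge1/4$. Hence $s\ge n/(4kq)^2\ge2^{cd}$ for $c=c'/2$ and large $C$. □

The gap between the two radii is a positive constant, so the coordinates of these streams can be rounded to $O(\log(kd))$ bits.

If $m<\beta<m+1$ and $\varepsilon\le\beta-m$, then $\lfloor(m+\varepsilon)k\rfloor\le\lfloor\beta k\rfloor\le(m+1)k-1$. If $k$ is fixed and $\varepsilon<1/k$, then $\lfloor(m+\varepsilon)k\rfloor=mk$. Combining Theorems 11 and 12 gives our main result.

**Theorem 13.** *Fix a non-integer $\beta>1$. For one-pass Euclidean $k$-center with $z$ outliers, the infimum of the constant approximation factors achievable with $\lfloor\beta k\rfloor$ balls in $\mathrm{poly}(d,k,z)$ space is $\alpha_{\lfloor\beta\rfloor}$, with or without randomization. If $k$ is fixed, the same holds for every real $\beta\ge1$.*

## 6 Conclusions

We have shown that the covering radii of a single set, the horn, govern streaming $k$-center in high dimensions. Given an arbitrarily small fixed fraction of extra balls, neither the number of clusters nor the number of outliers affects the best factor attainable in polynomial space.

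The value at the steps of the trade-off remains open when $k$ is unbounded. In particular, for exactly $k$ balls our results only place the threshold between $2/\sqrt e$ and $\sqrt2$. It would also be interesting to know whether the exponent of $k$ can be made independent of $\varepsilon$, and whether $\alpha_m$ has a closed form for $m\ge2$.
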